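# GRPO, Dr. GRPO, and DAPO Run Out of Disagreement: The Silence Law for Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with GRPO, Dr. GRPO, or DAPO learns only from prompts whose sampled answers disagree. Can that disagreement last forever? When prompts conflict, it seems that it should: the model cannot satisfy them all, and its best option may be a compromise. This paper proves that, for a softmax head on fixed features, no compromise survives. With probability one, every prompt's success rate tends to zero or to one. This *silence law* holds for all three methods, every finite group size, every constant step size, and every right-or-wrong verifier. The prompts need not be jointly solvable; their features need only be nonzero and distinct up to sign. For equal-length features with one right answer each, the paper also identifies which prompts can survive and how fast disagreement runs out. Three small changes can each keep disagreement alive: an infinite group, retrying a prompt until its answers split, and a second answer token.

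***Keywords*** GRPO · silent groups · conflicting prompts · zero–one law · dynamic sampling · implicit bias · RLVR

## 1 Introduction

Training with a verifier uses up the signal it depends on. A prompt moves the model when some of its sampled answers are right and others are wrong. Once the model always succeeds on it, or always fails, the prompt goes quiet. But prompts share parameters, so progress on one can unsettle another and make it active again. It is not clear that this exchange ever ends.

Consider ten prompts that share one parameter. Raising it helps the first prompt and hurts each of the other nine at least twice as fast. The base model answers every prompt correctly 99% of the time. With infinite groups and a small step, training keeps all ten in play forever. With groups of any finite size, it ends with the first prompt solved and the other nine lost, with probability one.

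Bay and Yearick [1] describe a single update of GRPO [2], Dr. GRPO [3], and DAPO [4] through the group's reward standard deviation. They call a unanimous group *silent*; at success rate $p$ and group size $G$, this has probability $p^G+(1-p)^G$. Their paper shows two long-run pictures. In their controlled run, each prompt has its own parameter and the silent rate climbs toward one. In DAPO's logs, the all-correct fraction levels off, which they attribute to prompts that stay contested. Conflict through shared parameters is the obvious candidate for the difference. The closest long-run theory [5] assumes that all prompts can be solved together, so it does not settle the matter.

> **The question.** If prompts make incompatible demands on shared parameters, can their conflict keep groups split forever?

**This paper.** For a linear softmax head the answer is no. Almost surely, for every prompt $i$,

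$$p_i^{\,G}+(1-p_i)^G\longrightarrow 1. \tag{1}$$

**Why the objective cannot decide it.** The objective that GRPO ascends [6, 7] can have its global maximum at a compromise, as in the example. The proof therefore cannot rest on improving that objective. It ranks the prompts by feature length and shows that this ranking eventually settles every conflict. The contributions are:

1. **The silence law** (§3, Theorem 1). Equation (1) holds with no separability assumption, no bound on the step size, and any number of right answers per prompt.
2. **The survivors and the rate** (§4, Theorem 2). For equal-length features with one right answer each, the head follows the maximum-margin solution of the surviving prompts. After $t$ groups, a group splits with probability $t^{-1+o(1)}$. Apart from exact ties, all three methods have the same possible sets of survivors.
3. **The boundary of the law** (§5, Proposition 2). Infinite groups, retried prompts, two-token answers, and exactly opposite features each give a counterexample.

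## 2 Three Methods, One Markov Chain

This section reduces the three methods to three properties of a single training step.

**Policy.** There are $n$ prompts and $K$ answers. Prompt $i$ has a feature $h_i\in\mathbb R^d$ and a set $Y_i$ of right answers, which is neither empty nor everything. Throughout,

$$h_i\neq0,\qquad h_i\neq\pm h_j\quad(i\ne j). \tag{2}$$

Given a base policy $\pi_0$ of full support, the trained policy is

$$\pi_W(a\mid i)\propto\pi_0(a\mid i)\exp\big((Wh_i)_a\big),\qquad W\in\mathbb R^{K\times d},$$

with success rate $p_i=\pi_W(Y_i\mid i)$. Training starts at $W=0$, since any other start can be absorbed into $\pi_0$.

**Update.** A group consists of $G\ge2$ independent answers. If $k$ are right, put $\sigma=\sqrt{k(G-k)}/G$. The group is *split* if $\sigma>0$. By the identity of [1], a split group contributes $f(\sigma)(\bar s_+-\bar s_-)$, where $\bar s_\pm$ are the mean scores of its right and wrong answers. A step adds $\eta>0$ times the sum of the contributions in a batch.

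| Method | $f(\sigma)$ | Batch |
|---|---|---|
| GRPO | $\sigma$ | one group for every prompt, or for each of $B$ sampled prompts |
| Dr. GRPO | $\sigma^2$ | the same |
| DAPO | $\sigma$ | prompts are sampled until $B$ groups have split |

Prompts are sampled independently from a fixed distribution of full support. The results allow any of these batches and any $f$ that is zero at zero and positive elsewhere.

Only steps containing a split group move $W$, and almost surely there are infinitely many. Write $X_0,X_1,\dots$ for the Markov chain of parameters at these steps. Constants $C,c>0$ may depend on the whole training setup, but never on the state. The symbol $\asymp$ means equality up to such constants. Matrices carry the Frobenius inner product.

**Contrasts and margins.** A *contrast* is a triple $\alpha=(i,a,b)$ with $a\in Y_i$ and $b\notin Y_i$. Its vector is $x_\alpha=(e_a-e_b)h_i^\top$, and $R=\max_\alpha|x_\alpha|$. The *margin* of prompt $i$ is

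$$z_i(W)=\max_{a\in Y_i}(Wh_i)_a-\max_{b\notin Y_i}(Wh_i)_b .$$

It is $R$-Lipschitz and differs from $\operatorname{logit}p_i$ by at most a constant. Let $\mathrm{gap}_\alpha$ be the shortfall of $(Wh_i)_a$ from the first maximum plus the shortfall of $(Wh_i)_b$ from the second. Then

$$\pi_W(a\mid i)\,\pi_W(b\mid i)\asymp e^{-|z_i|-\mathrm{gap}_\alpha},\qquad |\langle W,x_\alpha\rangle-z_i|\le\mathrm{gap}_\alpha. \tag{3}$$

Call $\alpha$ *leading* at $W$ if $a$ attains the first maximum, with ties broken by a fixed rule. In that case $\langle W,x_\alpha\rangle=z_i+\mathrm{gap}_\alpha$. At any point $V$, the margin $z_i(V)$ is at least the minimum of $\langle V,x_\alpha\rangle$ over the contrasts of $i$ that lead at $W$.

Finally, put $\mu=\min_i|z_i|$ and define the *lag*

$$u_\alpha=|z_i|-\mu+\mathrm{gap}_\alpha\ \ge 0 .$$

The lag is Lipschitz in $W$. It measures how much rarer $\alpha$ is than the most common contrast.

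**Lemma 1 (One step).** *There are constants $\lambda_-,\lambda_+,\tau>0$ and a positive function $\delta$ such that the following hold from every state and for every $A\ge0$.*

- *(a) The step is $\sum_\alpha\lambda_\alpha x_\alpha$, with $\lambda_\alpha\ge0$ and $\lambda_-\le\sum_\alpha\lambda_\alpha\le\lambda_+$. It is said to use $\alpha$ if $\lambda_\alpha>0$.*
- *(b) The step uses a contrast of lag above $A$ with probability at most $Ce^{-A}$.*
- *(c) If $u_\alpha\le A$, the step equals $\tau x_\alpha$ with probability at least $\delta(A)$.*

*Proof.* The score of answer $a$ is $(e_a-\pi_W(\cdot\mid i))h_i^\top$. Hence $\bar s_+-\bar s_-$ is the average of $x_\alpha$ over the group's right–wrong pairs, which gives (a).

A group on prompt $i$ splits with probability between $2p_i(1-p_i)$ and $G^2p_i(1-p_i)$. So a batch of fixed size contains a split group, or a DAPO draw is kept, with probability $\asymp e^{-\mu}$. By (3), a group contains a given pair $a,b$ with probability at most $Ce^{-\mu-u_\alpha}$. Conditioning and a union bound give (b).

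For (c), suppose $z_i\ge0$. Then $\pi_W(a\mid i)\ge ce^{-A}$, so $G-1$ copies of $a$ and one copy of $b$ appear with probability at least $ce^{-\mu-GA}$. If $z_i<0$, exchange $a$ and $b$. Both groups have $\sigma=\sqrt{G-1}/G$. Require the other groups in the batch to be silent, which each is with probability at least $2^{1-G}$. For DAPO, require instead that all $B$ kept groups have the stated form. ∎

**Steering.** Part (c) lets the chain follow a prescribed route with controlled probability. A *$D$-move* from $V$ adds $\sum_\alpha\lambda_\alpha x_\alpha$, where $\lambda_\alpha\ge0$, $\sum_\alpha\lambda_\alpha\le D$, and every contrast used has $u_\alpha(V)\le D$. Let $R_0=\tau\sum_\alpha|x_\alpha|$. Let $\mathcal X$ consist of all vectors $x_\alpha$ and $x_\alpha+x_\beta$.

**Lemma 2 (Projection and steering).**

- *(a) A nonnegative combination $v$ of vectors in $\mathcal X$ can be rewritten, using a subset of the same vectors, with total coefficient at most $C|v|$.*
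- *(b) Consider a nonempty polyhedron with constraints $\langle V,x\rangle\ge r_x$, where $x$ ranges over a subset of $\mathcal X$. If $W$ violates each by at most $A$, its projection is $W+\sum_x\lambda_xx$ with $\lambda_x\ge0$ and $\sum_x\lambda_x\le CA$. Only constraints tight at the projection are used.*
- *(c) Let $V_0,\dots,V_N$ be joined by $D$-moves. From $V_0+E$ with $|E|\le R_0$, the chain comes within $R_0$ of $V_N+E$ in at most $C_DN$ steps, with probability at least $e^{-C_DN}$.*

*Proof.* For (a), Carathéodory's theorem for cones gives a linearly independent subset, and there are finitely many such subsets.

For (b), the optimality conditions write the displacement $v$ as a nonnegative combination of tight constraints. By (a),
$$|v|^2=\sum_x\lambda_x\big(r_x-\langle W,x\rangle\big)\le CA|v|.$$

For (c), round each cumulative coefficient down to a multiple of $\tau$. This prescribes at most $DN/\tau$ steps of the form $\tau x_\alpha$. A step belonging to the move from $V_l$ is taken at bounded distance from $V_l$, so its lag is bounded in terms of $D$. Apply Lemma 1(c) to each step. ∎

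One consequence of Lévy's zero–one law [8] is used repeatedly. If the chain hits a set $\mathcal V$ with probability bounded below from every state of $\mathcal U$, then almost surely infinitely many visits to $\mathcal U$ entail infinitely many visits to $\mathcal V$.

## 3 Every Prompt Falls Silent

**Theorem 1 (The silence law).** *Under (2), almost surely every $p_i$ converges to $0$ or to $1$.*

The proof first names the set of prompts that will win. It then compares two rare events: an outside prompt recovering, and a winner losing its margin unprovoked. Recovery can happen only finitely often, yet it is the more likely of the two.

**Ranking the prompts.** By (2), the matrices $h_ih_i^\top$ are distinct. A generic inner product $(\cdot,\cdot)_*$ on $\mathbb R^d$ therefore gives the features distinct lengths. Number the prompts by increasing length, and define the matrix $U_j$ by

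$$U_jh=\frac{(h,h_j)_*}{(h_j,h_j)_*}\,\mathbf 1_{Y_j}.$$

By Cauchy–Schwarz there is $\rho\in[0,1)$ such that

$$\langle U_j,x_\alpha\rangle=1\ \text{ for contrasts of } j,\qquad |\langle U_j,x_\alpha\rangle|\le\rho\ \text{ for contrasts of } i<j. \tag{4}$$

Say that a set $P$ of prompts is *reached* if $\limsup_r\min_{i\in P}z_i(X_r)=\infty$. With the convention $\min\emptyset=\infty$, the empty set is always reached. Of two different sets, the one containing the smallest element of their symmetric difference *outranks* the other. Let $P^*$ be the highest-ranked reached set.

Fix a deterministic set $P$ and write

$$m=\min_{i\in P}z_i,\qquad \ell=\min_{j\notin P}(-z_j),\qquad \mathcal E_L=\{\ell\le L,\ m\ge\rho L+1\}.$$

It suffices to show that $m\to\infty$ and $\ell\to\infty$ almost surely on $\{P^*=P\}$.

**Lemma 3 (Recoveries end).** *For each $L>0$, almost surely on $\{P^*=P\}$ the chain visits $\mathcal E_L$ finitely often.*

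*Proof.* Fix $j\notin P$ and put $Q=\{i\in P:i<j\}\cup\{j\}$, which outranks $P$. Take a state $W$ with $z_j\ge-L$ and $m\ge\rho L+1$. For $M>0$, consider the polyhedron

$$\{V:\langle V,x_\alpha\rangle\ge M\text{ for all contrasts }\alpha\text{ of }Q\text{ that lead at }W\}.$$

By (4), all these inner products are positive at $W+(L+1)U_j$, so a multiple of that point lies in the polyhedron. The state $W$ violates each constraint by at most $M+L$.

Project $W$ by Lemma 2(b). A contrast used in the projection is tight there, so $\langle W,x_\alpha\rangle\le C(M+L)$. Since $z_i(W)\ge-L$, its lag is at most $2L+\langle W,x_\alpha\rangle$. The projection is thus a $D$-move, with $D$ depending only on $M$ and $L$.

By Lemma 2(c), the chain reaches $\min_{i\in Q}z_i\ge M-RR_0$ with probability bounded below uniformly in $W$. If such states $W$ occur infinitely often, this holds infinitely often for every integer $M$. Then $Q$ is reached and $P^*\ne P$. ∎

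If $P$ is empty, Lemma 3 already gives $\ell\to\infty$. Assume from now on that it is not. Consider the finitely many polyhedra of the form

$$\operatorname{conv}\{\text{some contrast vectors}\}+\operatorname{cone}\{\text{some vectors of }\mathcal X\},$$

where the cone may be $\{0\}$. Let $\gamma>0$ be the least distance from the origin among those that do not contain it.

**Lemma 4 (The cost of a recovery).** *There are constants $C_*$ and $L_0$ with the following property. For every $A\ge1$ and $L\ge L_0$ there is $C_{A,L}$ such that, from any state with $m\ge C_{A,L}$ and $\ell\le m+A$, the chain hits $\mathcal E_L$ within $N=C_*m+C_{A,L}$ steps with probability at least $e^{-N}$.*

The point is that $C_*$ does not depend on $A$.

*Proof.* Call the starting state $W$. Assume $\ell(W)>L$, since otherwise $W\in\mathcal E_L$. Put $L'=(1+\rho)L/2$.

At a point $V$ with $m,\ell>0$, let $j$ attain $\ell(V)$. Let $\alpha$ range over the leading contrasts of $P$, and $\beta$ over those of $j$. Define the cone

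$$\mathcal K(V)=\{Z:\langle Z,x_\alpha+x_\beta\rangle\ge0\text{ for all such }\alpha,\beta\}.$$

Every $Z\in\mathcal K(V)$ satisfies $\ell(Z)\le m(Z)$. At $V$ itself, the definitions give

$$\langle V,x_\alpha+x_\beta\rangle\ge m-\ell,\qquad u_\alpha+u_\beta=\langle V,x_\alpha+x_\beta\rangle+2(\ell-\mu). \tag{5}$$

*The first move.* Let $V_0$ be the projection of $W$ onto $\mathcal K(W)$. If $\ell\le m$ at $W$, then $V_0=W$. Otherwise the violation is at most $A$, and Lemma 2(b) with (5) shows that the projection is a $CA$-move. In both cases, once $C_{A,L}$ is large,

$$L'\le\ell(V_0)\le m(V_0),\qquad \ell(V_0)\le m(W)+CA .$$

*The later moves.* Suppose $L'\le\ell(V)\le m(V)$. Then $V\in\mathcal K(V)$ and $\mu(V)=\ell(V)$. Put $\zeta(Z)=\min_\beta\langle Z,x_\beta\rangle$, and let $V'$ maximize

$$\zeta(Z)-\tfrac12|Z-V|^2\qquad\text{over }Z\in\mathcal K(V).$$

Comparison with $Z=V$ gives $\zeta(V')-\zeta(V)\ge\frac12|V'-V|^2$. Since $\zeta$ is $R$-Lipschitz, $|V'-V|\le2R$. The optimality conditions give

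$$V'-V\in\operatorname{conv}\{x_\beta:\langle V',x_\beta\rangle=\zeta(V')\}+\operatorname{cone}\{x_\alpha+x_\beta:\langle V',x_\alpha+x_\beta\rangle=0\}. \tag{6}$$

A contrast in the convex part has lag $\langle V,x_\beta\rangle-\zeta(V)\le4R^2$. By (5), the same bound holds in the cone part. Lemma 2(a) bounds the coefficients. So $V\to V'$ is a $D$-move, with $D$ independent of $A$ and $L$.

On the polyhedron in (6), the functional $\langle V',\cdot\rangle$ is constant and equals $\zeta(V')\le-L'+2R^2$. This is negative if $L_0$ is large. The polyhedron therefore misses the origin, and $|V'-V|\ge\gamma$. It follows that

$$\ell(V')\le\ell(V)-\gamma^2/2,\qquad \ell(V')\le m(V').$$

Repeat until $\ell<L'$. This takes at most $1+2(m(W)+CA)/\gamma^2$ moves. The last point has $m\ge\ell\ge L'-2R^2$, so for large $L_0$ its $2R_0$-neighborhood lies in $\mathcal E_L$. Apply Lemma 2(c) to the first move and then to the rest. ∎

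The next lemma is deterministic. It says that steps on the weakest contrasts of $P$ raise its margin over a long window, even if single steps overshoot.

**Lemma 5 (Margins climb).** *There are $c_0,\varepsilon>0$ with the following property. Let $T\ge1/\varepsilon$. Let $V_0,\dots,V_T$ have increments as in Lemma 1(a), with $m(V_l)\ge T$ throughout. Suppose all but at most $\varepsilon T$ increments use only contrasts with $|\langle V_l,x_\alpha\rangle-m(V_l)|\le\varepsilon T$. Then $m(V_T)\ge m(V_0)+c_0T$.*

*Proof.* Take $c_0=\gamma^2\lambda_-/2$, and suppose there are counterexamples with $\varepsilon\to0$. Interpolate linearly and divide time and space by $T$.

Along a subsequence, the rescaled cumulative coefficients converge uniformly on $[0,1]$ to nondecreasing Lipschitz functions $\Lambda_\alpha$. Put $Z=\sum_\alpha\Lambda_\alpha x_\alpha$. The rescaled change in $m$ converges to a Lipschitz function $\Phi$ with $\Phi(0)=0$ and $\Phi(1)\le c_0$. Each function $s\mapsto(\langle V_{sT},x_\alpha\rangle-m(V_{sT}))/T$ converges uniformly to a limit $D_\alpha$, which is Lipschitz or identically infinite.

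The exceptional increments vanish in the limit, so $\Lambda_\alpha$ is locally constant where $D_\alpha\ne0$. A Lipschitz function has derivative zero almost everywhere on its zero set. Hence $\langle Z',x_\alpha\rangle=\Phi'$ almost everywhere on $\{D_\alpha=0\}$. Consequently, almost everywhere,

$$|Z'|^2=\Phi'\sum_\alpha\Lambda_\alpha' .$$

Fix $s$. Far along the subsequence, all contrasts with $D_\alpha(s)=0$ have positive inner product with $V_{sT}$, because $m\ge T$. Their convex hull misses the origin, so $|Z'|\ge\gamma\sum_\alpha\Lambda'_\alpha$. Since $\sum_\alpha\Lambda_\alpha'\ge\lambda_-$, this gives $\Phi'\ge2c_0$, a contradiction. ∎

For thresholds $A$ and $H$, put $\mathcal F=\{m\ge H,\ \ell\le m+A\}$. These are the high-margin states at which an outside prompt still competes for updates. Say that a *fall* starts at time $r$ if $m(X_r)\ge H$ and, after time $r$, the chain enters $\{m<H\}$ before it next visits $\mathcal F$.

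**Lemma 6 (The cost of a fall).** *For every $\kappa>0$ there is $A\ge1$ such that, for all large $H$, a fall starts from $W$ with probability at most $C_{\kappa,H}\,e^{-\kappa m(W)}$.*

*Proof.* One step changes $m$ by at most $R_1=\lambda_+R$. Call a step bad if it uses a lag above $A$. By Lemma 1(b), a block of $T$ steps contains more than $\varepsilon T$ bad ones with probability at most $2^T(Ce^{-A})^{\varepsilon T}$.

Choose $A$ so that this is at most $e^{-(\kappa R_1+1)T}$ for every $T$. Then choose $T\ge A/\varepsilon$ with $e^{-\kappa c_0T}+e^{-T}\le1$, and take $H\ge T$.

Consider a block that starts with $m\ge H+R_1T$ and avoids $\mathcal F$. Throughout the block, $\ell>m+A$ and $\mu=m$. A contrast of lag at most $A$ therefore belongs to $P$, and (3) gives $|\langle X_r,x_\alpha\rangle-m|\le A$. By Lemma 5, the change $\Delta m$ over a block from such a start satisfies

$$\mathbb E\big[e^{-\kappa\Delta m};\ \text{the block avoids }\mathcal F\big]\le e^{-\kappa c_0T}+e^{-T}\le1 .$$

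Observe $e^{-\kappa m}$ at times $1,1+T,1+2T,\dots$. Set it to zero once $\mathcal F$ is visited at a positive time, and stop it at the first observation with $m<H+R_1T$. The result is a nonnegative supermartingale. It starts at most at $e^{-\kappa(m(W)-R_1)}$, and on a fall it stops above $e^{-\kappa(H+R_1T)}$. The maximal inequality finishes the proof. ∎

*Proof of Theorem 1.* Take $\kappa=C_*+1$ and the corresponding $A$. Put $L=L_0$, and take any large $H\ge C_{A,L}$. For an integer $M$, let $N_M=\lceil C_*(M+1)+C_{A,L}\rceil$.

By Lemma 4, each visit to $\mathcal F$ with $M\le m<M+1$ leads to $\mathcal E_L$ within $N_M$ steps with probability at least $e^{-N_M}$. From any start, the expected number of such visits before hitting $\mathcal E_L$ is therefore at most $N_Me^{N_M}$. By Lemma 6, the expected number of falls that start in $\mathcal F$ before hitting $\mathcal E_L$ is at most

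$$\sum_{M\ge0} N_Me^{N_M}\cdot C_{\kappa,H}\,e^{-\kappa M}<\infty .$$

Apply this bound from every deterministic time and use Lemma 3. Almost surely on $\{P^*=P\}$, only finitely many falls start in $\mathcal F$.

Suppose that on this event $m<H$ infinitely often. If $\mathcal F$ were also visited infinitely often, the last visit before each passage from $\mathcal F$ to $\{m<H\}$ would start a fall. So $\mathcal F$ is visited finitely often.

From a state with $m$ large enough, no fall starts with probability at least $1/2$. The chain then either visits $\mathcal F$ again or keeps $m\ge H$ forever. Such states occur infinitely often because $P$ is reached. By Lévy's zero–one law, for every $r$ the chain almost surely either visits $\mathcal F$ after time $r$ or eventually keeps $m\ge H$. This is a contradiction.

Since $H$ is arbitrary, $m\to\infty$. Lemma 3, applied to every integer $L$, now gives $\ell\to\infty$. ∎

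> **The silence law.** Every prompt is eventually solved or lost. The silent-group rate tends to one, and the expected number of draws DAPO needs to fill a batch tends to infinity. If the all-correct fraction has a limit below one, all-wrong groups make up the entire difference.

## 4 Which Prompts Survive

Let $S$ be the random set of prompts with $p_i\to1$. When features have unequal lengths, one short feature can decide $S$ against any majority. Write $\varsigma$ for the logistic function.

**Proposition 1 (One prompt against the rest).** *Let $K=2$, $d=1$, and $p_i=\varsigma(b+\theta h_i)$ with $\theta=W_1-W_2$. Let $h_1=1$, and let $h_2,\dots,h_n$ be distinct numbers in $[-3,-2]$. For every $b$, almost surely $S=\{1\}$.*

*Proof.* Theorem 1 gives $|\theta|\to\infty$. The contrasts of prompts $2,\dots,n$ have lag at least $|\theta|$. By Lemma 1(b) and the martingale strong law, only $o(r)$ of the first $r$ steps use them. Every other step raises $\theta$ by at least a constant, so $\theta\to+\infty$. ∎

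The opening example is $n=10$ and $\varsigma(b)=0.99$.

For normalized features, the outcome has a general description. Suppose each prompt has one right answer, so that each $z_i$ is concave. Call $P$ *solvable* if some $W$ has $z_i(W)\ge1$ for all $i\in P$. Let $w_P$ be the shortest such $W$.

**Theorem 2 (Survivors and rate).** *Assume (2), that all features have equal length, and that every prompt has one right answer. Let $W(t)$ be the parameter after $t$ groups have been drawn, counting discarded groups.*

*(a) Almost surely $S$ is nonempty and solvable, and $z_j(w_S)\le-1$ for all $j\notin S$. Moreover,*

$$\frac{W(t)}{\log t}\to w_S,\qquad \frac{\eta}{\log t}\sum_{\text{first }t\text{ groups}}f(\sigma)\to|w_S|^2,$$

*and a group on a random prompt splits with conditional probability $t^{-1+o(1)}$.*

*(b) If $P$ is nonempty and solvable, and $z_j(w_P)<-1$ for all $j\notin P$, then $S=P$ with positive probability. This includes every solvable set that is maximal under inclusion.*

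For jointly solvable prompts, the criterion in (b) is due to He et al. [5]; see §6.

*Proof.* Fix $P$ and keep the notation $m,\ell$. By (2), the cosines between different features are bounded in absolute value by some $\rho_1\in(0,1)$.

*Lost prompts stop competing.* Take a state with $m>0$ and $0<\ell\le m+A$, and let $j$ attain $\ell$. Suppose the next $r$ steps use only contrasts of $j$, each with gap at most $\sqrt r$, and that $z_j$ is still negative.

Let $v$ be the resulting change in $Wh_j$. Its coordinate $v_a$ at the right answer is at least $cr$, and its other coordinates are nonpositive. If the largest wrong coordinate of $Wh_j$ has dropped by $q$, then $z_j$ has risen by $\Delta=v_a+q\ge cr$.

Any wrong coordinate that was lowered was within $\sqrt r$ of the largest when it was last lowered. So it has dropped by at most $q+\sqrt r+C$, and

$$\max v-\min v\le\Delta+\sqrt r+C .$$

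Every other vector $Wh_i$ has changed by $v$ times a cosine. Hence

$$|z_i|-|z_j|\ge(1-\rho_1)cr-\sqrt r-A-C\qquad(i\ne j).$$

For $r\ge r_0(A)$ this exceeds $\sqrt{r+1}$. If step $r+1$ uses only lags at most $\sqrt{r+1}$, the supposition therefore continues to hold until $z_j\ge0$.

Enlarge $r_0$ so that $\sum_{r>r_0}Ce^{-\sqrt r}\le1/2$. Use Lemma 1(c) to force the first $r_0$ steps onto contrasts of $j$ with gap zero. The chain then reaches $z_j\ge0$ with probability bounded below in terms of $A$.

On $\{S=P\}$, the event $z_j\ge0$ occurs only finitely often. So $\ell-m\to\infty$ almost surely there, and $P=\emptyset$ has probability zero. The set $S$ is solvable because its margins become positive.

*The direction.* Write $w=w_P$ and $X_r=y_rw+\xi_r$ with $\xi_r\perp w$. The optimality conditions give $w=\sum_\alpha\nu_\alpha x_\alpha$, where $\nu_\alpha\ge0$ is supported on contrasts of $P$ with $\langle w,x_\alpha\rangle=1$. Thus $\sum_\alpha\nu_\alpha=|w|^2$ and $y_r\ge m(X_r)$. When $m>0$, every contrast of $P$ satisfies

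$$\langle\xi_r,x_\alpha\rangle=\mu+u_\alpha-y_r\langle w,x_\alpha\rangle\le u_\alpha. \tag{7}$$

Work on $\{S=P\}$. Since $\ell-m\to\infty$, only $o(r)$ of the first $r$ steps use prompts outside $P$. By Borel–Cantelli, step $r$ eventually uses only lags at most $\sqrt r$.

By (7), a late step that uses only $P$ raises $|\xi_r|^2$ by at most $C\sqrt r$. Any other step raises it by at most $Cr$. Hence $\xi_r=o(r)$.

Let $\Lambda_r\asymp r$ be the total coefficient of the first $r$ steps. It equals $\eta\sum f(\sigma)$ over their groups. Then $|w|^2y_r\ge\Lambda_r-o(r)$, so $X_r/y_r\to w$. Since $m(w)=1$ and eventually $\ell\ge m$, it follows that $z_j(w)\le-1$ for $j\notin P$.

A contrast of $P$ with $\langle w,x_\alpha\rangle>1$ now has lag of order $r$, so it is eventually unused. Therefore

$$\mu(X_r)=y_r+o(r)=\Lambda_r/|w|^2+o(r).$$

*The clock.* Let $T_r$ be the number of groups drawn at $X_r$. Given the past, $\mathbb E\,T_r\le Ce^{\mu}$ and $\mathbb P(T_r\le x)\le Cxe^{-\mu}$. By Borel–Cantelli, eventually $r^{-2}e^\mu\le T_r\le r^2e^\mu$. Summing gives $\log t=y_r+o(r)$ while the parameter is $X_r$. The split probability is $\asymp e^{-\mu}$, so (a) follows.

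*The converse.* Let $P$ satisfy the condition in (b), and take $N$ large. By Lemma 2(c), the chain comes within $R_0$ of $Nw$ with positive probability. Restart the step count there. With probability at least $1/2$, each step $r$ uses only lags at most $\sqrt{N+r}$.

On this event, suppose the first $r$ steps use only $P$ and keep $m>0$. Then $y_r\ge c(N+r)$, and (7) gives $|\xi_r|^2\le C(N+r)^{3/2}$. So $|X_r/y_r-w|\le CN^{-1/4}$. For large $N$ this implies

$$m\ge y_r/2,\qquad \ell-m\ge c(N+r)>\sqrt{N+r+1}.$$

The next step also uses only $P$ and keeps $m>0$. By induction, $S=P$.

Finally, let $P$ be a maximal solvable set, and suppose $z_j(w_P)\ge-1$ for some $j\notin P$. Define $U_j$ with the Euclidean inner product. For $1<s<1/\rho_1$, the point $w_P+sU_j$ has positive margins on $P\cup\{j\}$. This contradicts maximality. ∎

The criterion in Theorem 2 involves only the features and the verifier. Apart from ties $z_j(w_P)=-1$, the choice of method, group size, step size, and base model cannot add or remove a possible outcome.

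## 5 What Keeps Disagreement Alive

Each example below changes one assumption of Theorem 1.

**Proposition 2 (Four exceptions).** *In each of the following settings there is an instance on which, almost surely, the silent-group rate does not tend to one.*

- *(a) Full-batch GRPO is run in its large-group limit.*
- *(b) In every step, each prompt is retried until its group splits.*
- *(c) Answers have two tokens.*
- *(d) Two features are exactly opposite.*

*On the instance in (a), sampled GRPO stays in a fixed compact interval for $t$ steps with probability at least $1-20te^{-cG}$, where $c$ does not depend on $G$.*

*Proof.* (a) Take Proposition 1 with $n=10$ and $\varsigma(b)=0.99$. The large-group step is $\theta\mapsto\theta+2\eta J'(\theta)$, where $J=\sum_i2\arcsin\sqrt{p_i}$. Here $J(0)>29>9\pi\ge J(\pm\infty)$. So there are $\theta_-<0<\theta_+$ with $J'(\theta_-)>0>J'(\theta_+)$.

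Since $J''$ is bounded, the step map is increasing for small $\eta$. It then sends $[\theta_-,\theta_+]$ into its interior. The sampled step also stays inside if all ten success frequencies are within a fixed tolerance of their means. Hoeffding's inequality gives the final claim.

(b) Take $G=2$, $K=3$, $d=1$, $(h_1,h_2,h_3)=(4,5,6)$, $Y_i=\{i\}$, and a uniform base policy. A step adds a fixed positive multiple of $\sum_ih_i(e_i-e_{b_i})$, where $b_i$ is drawn from the policy conditioned on being wrong. Then $\mathbb E\,W_{b_i}\ge\max_{b\ne i}W_b-C$.

Sort the three coordinates of $W$, and let $g_1,g_2$ be the upper and lower spacings. Then

$$\sum_ih_i\big(W_i-\max_{b\ne i}W_b\big)\le(6-4-5)g_1-4g_2\le-c|W|,$$

because the coordinates always sum to zero. So $|W|^2$ has drift at most $-1$ outside a bounded set. The chain returns to that set infinitely often.

(c) Take one prompt with two independent binary tokens, right with probabilities $\varsigma(\theta)$ and $\varsigma(-2\theta)$. The verifier requires both. The right response's score minus a wrong response's score is $1$, $-2$, or $-1$, according as the first token, the second, or both are wrong.

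Given a wrong response, the second case has probability tending to one as $\theta\to+\infty$. The first does as $\theta\to-\infty$. Along split groups, $\theta^2$ therefore has drift at most $-1$ outside a bounded interval.

(d) Take $p_1=\varsigma(\theta)$ and $p_2=\varsigma(-\theta)$, sampled equally often. The two prompts give $\sigma$ the same law, so $\theta$ is a martingale with bounded increments. Such a martingale cannot tend to $+\infty$ or to $-\infty$ [8]. ∎

> **Two limits that do not commute.** A large group can preserve a compromise for exponentially many steps. Only the infinite group preserves it forever.

## 6 Related Work

**One group at a time.** The update formula and the silent-group accounting are taken from Bay and Yearick [1]. Nie et al. [9] study the same loss of signal as gradient starvation. The objectives behind the mean updates are derived in [6, 7]. Zhang [10] shows that DAPO's refill preserves the mean direction, while a sampler that waits for both outcomes yields an objective of log-odds type. Theorem 1 and Proposition 2(b) separate refilling from retrying by their long-run behavior.

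**Long-run behavior of sampled training.** The closest work is He, Li, Li, and Jiang [5]. They assume that all prompts are jointly solvable, with one right response each, and they allow several tokens. They prove almost-sure success and maximum-margin convergence above a sharp margin threshold. They also show that sampling can permanently lose prompts, and compute the lost fraction in an equal-angle model.

Their Theorem B.1 gives the criterion of Theorem 2(b) on jointly solvable instances. They use a necessary condition of the same form, their Theorem B.2, for binary prompts. No priority is claimed where Theorem 2 overlaps those results. The main addition here is Theorem 1, which covers almost every run on conflicting prompts, with any verifier and no margin assumption.

Mei et al. [11] prove convergence at every constant step size for the tabular gradient bandit, where there are no competing prompts.

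**Implicit bias.** Gradient descent on the logistic loss follows the maximum-margin direction on separable data [12]. On nonseparable data, it keeps finite margins on the conflicting examples [13]. Theorem 1 shows that group-relative training keeps no margin finite.

**Lineage.** Lemma 2(b) is a form of Hoffman's error bound [14]. Lemma 5 adapts the chain-rule argument for subgradient flows [15]. Estimate (7) follows the idea of the minimum-overlap perceptron of Krauth and Mézard [16], which also trains on its weakest example.

## 7 Discussion

The results bear on three practical questions.

- **A plateau needs a second measurement.** An all-correct fraction below one may reflect contested prompts or lost ones. Logging the all-wrong fraction distinguishes them. For a linear head, only the second kind is permanent.
- **Group size buys time.** A larger $G$ can extend the life of a compromise exponentially. The large-group objective can still predict the wrong endpoint at every finite $G$.
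- **Refilling and retrying differ.** Replacing a silent group with a fresh prompt obeys the silence law. Retrying the same prompt can break it.

**Limitations.** The theorems concern a finite corpus, fixed features, single-token answers, and plain on-policy steps of constant size. They exclude clipping, KL penalties, weight decay, and adaptive optimizers. Theorem 1 gives no time bound, and Proposition 2(a) shows that the wait can far exceed a practical run. It therefore does not explain any particular logged plateau, and no experiments are reported. Theorem 2 leaves open exact ties, unequal feature lengths, and several right answers.

## 8 Conclusion

Conflict between prompts cannot sustain disagreement in a linear softmax head. Under GRPO, Dr. GRPO, and DAPO, every prompt is eventually solved or lost, even when a compromise would score higher. For normalized features with one right answer each, the geometry of the corpus determines the possible survivors up to ties, and split groups thin out at rate $t^{-1+o(1)}$.
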